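# The Approximability of Tensor-Based Generalizations of the Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard generalizations of the SVD approximate a $d$-mode tensor by one whose unfoldings along $m$ prescribed partitions of the modes have prescribed ranks. The best approximation ratio achievable in polynomial time, for the squared Frobenius error, is determined for every such format.

If no two of the partitions cross, then successive matrix SVDs are known to achieve the ratio $m$. Under the Small-Set Expansion Hypothesis, it is shown that no polynomial-time algorithm achieves $m-\epsilon$ when $m\ge 2$. This holds for each fixed number of modes and for tensors with entries in $\{0,1\}$. In the unsquared norm, the classical factors $\sqrt d$, $\sqrt{d-1}$ and $\sqrt{2d-3}$ for the Tucker, tensor-train and hierarchical Tucker formats are therefore optimal for every $d\ge3$. Under the stated hypothesis, this settles an open problem on tree tensor networks.

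If two of the partitions cross, then it is shown, with no hypothesis, that even an exponentially large ratio is NP-hard to achieve.

## 1 Introduction

Section 1.1 reviews unfoldings and the tensor formats that they define. Section 1.2 states the hypothesis that we use and describes an intermediate construction. Section 1.3 presents the main result and its relation to earlier work, and Section 1.4 gives an outline.

### 1.1 Review of Unfoldings and Tensor Formats

Calligraphic letters denote tensors. Let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ and $[d]=\{1,\dots,d\}$.

- A *cut* is a partition of $[d]$ into two nonempty sets. Unless stated otherwise, we name it by the side $\alpha$ that does not contain $d$. The *unfolding* $A_{[\alpha]}$ is the matrix whose rows are indexed by the modes in $\alpha$ and whose columns are indexed by the other modes.

- A *format* is a nonempty set $F$ of distinct cuts, and $m=|F|$. Two cuts *cross* if each side of one meets each side of the other. We call $F$ a *tree format* if no two of its cuts cross. Equivalently, the sets $\alpha\in F$ are pairwise nested or disjoint.

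- Given ranks $r_\alpha$ for $\alpha\in F$, the *optimal error* is
$$\mathrm{OPT}=\min\left\{\|\mathcal A-\mathcal X\|_F^2:\ \operatorname{rank}X_{[\alpha]}\le r_\alpha\text{ for all }\alpha\in F\right\}.$$
An algorithm has *ratio* $C$ if it always returns a feasible $\mathcal X$ with $\|\mathcal A-\mathcal X\|_F^2\le C\cdot\mathrm{OPT}$.

- The *unfolding errors* are $\tau_\alpha=\|A_{[\alpha]}-(A_{[\alpha]})_{r_\alpha}\|_F^2$, where $M_r$ denotes a best rank-$r$ approximation to the matrix $M$. Clearly $\mathrm{OPT}\ge\max_\alpha\tau_\alpha$.

**Remark:** The Tucker format [4] separates each mode from the rest, and has $m=d$ when $d\ge3$. The tensor-train format [13] uses the cuts $\{1,\dots,i\}$, and has $m=d-1$. The hierarchical Tucker format [9] uses a maximal non-crossing family, and has $m=2d-3$. Constraining all unfoldings of a tensor with $d\ge4$ gives a format that is not a tree format.

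**Remark:** Our hard instances are real, and our lower bounds on their error also hold for complex $\mathcal X$.

### 1.2 Small-Set Expansion, Subsets and Subspaces

Let $G$ be a $\kappa$-regular graph on a set $V$ of $\nu$ vertices, with loops and parallel edges allowed. Let $W$ be its adjacency matrix divided by $\kappa$. For functions on $V$, write $\langle f,g\rangle=\nu^{-1}\sum_vf(v)g(v)$. The *expansion* of a nonempty set $S$ is
$$\Phi(S)=1-\frac{\langle 1_S,W1_S\rangle}{\langle1_S,1_S\rangle}.$$
The following is due to Raghavendra and Steurer [14]; see also [15].

**Small-Set Expansion Hypothesis (SSEH).** *For every $\eta>0$ there is a $\delta>0$ such that it is NP-hard to distinguish, for a regular graph $G$, between the following cases.*

- ***Yes:*** *some set of $\delta\nu$ vertices has expansion at most $\eta$.*
- ***No:*** *every set of $\delta\nu$ vertices has expansion at least $1-\eta$.*

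This hypothesis concerns subsets, whereas a low-rank approximation may discard an arbitrary subspace. Section 2 bridges the gap. It constructs from $G$ a three-mode tensor in which the correlation between subspaces in any two modes is determined, up to a small error, by the diagonals of their projectors.

### 1.3 Summary of the Main Result

For a tree format, the classical method truncates one unfolding after another.

```
TreeSVD Algorithm
Data   : a tensor A, a tree format F, ranks r_α for α in F.
Result : a feasible tensor X.
X = A;
for α in F, in order of nondecreasing size, do
    Replace X_[α] by its truncated SVD of rank r_α;
end
```
Algorithm 1: The TreeSVD Algorithm.

It is known [4, 9, 13, 19] that the output satisfies
$$\max_{\alpha\in F}\tau_\alpha\ \le\ \mathrm{OPT}\ \le\ \|\mathcal A-\mathcal X\|_F^2\ \le\ \sum_{\alpha\in F}\tau_\alpha . \tag{1}$$
Thus TreeSVD has ratio $m$. The first part of our main theorem says that it is hard even to tell at which end of (1) the optimum lies. The second part says that, in any other format, no constant ratio can be achieved unless P = NP.

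**Theorem 1** *Fix $d$ and a format $F$ with $m\ge2$ cuts.*

- *Suppose that $F$ is a tree format and that SSEH holds. Then, for every $\epsilon\in(0,1/2)$, it is NP-hard to distinguish between*
$$\mathrm{OPT}\le(1+\epsilon)\tau\qquad\text{and}\qquad\mathrm{OPT}\ge(m-\epsilon)\tau. \tag{2}$$
*This holds for explicitly given tensors in $\{0,1\}^{n\times\cdots\times n}$, with all ranks equal and all unfolding errors equal to the same $\tau>0$.*

- *Suppose that $F$ is not a tree format. Then, for every constant $C$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $2^{n^C}$, where the input is rational and $n=\max_in_i$.*

The two parts are proved in Sections 3.2 and 4.1. When $m=1$, the matrix SVD is exact. Under SSEH and P $\ne$ NP, the best ratios are therefore as follows.

| Format | Best polynomial-time ratio (squared error) |
|---|---|
| Tucker, $d\ge3$ | $d$ |
| Tensor train | $d-1$ |
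| Hierarchical Tucker | $2d-3$ |
| Any tree format with $m$ cuts | $m$ |
| Any other format | unbounded |

**Remark:** Drineas and Mahoney [5] approximate a tensor by selecting columns of each single-mode unfolding separately, and they bound the error by a sum over the modes. They observe that such a bound is wasteful for matrices. The reason is that the two modes of a matrix define the same cut. Theorem 1 shows that, for squared errors, no corresponding saving is available to an efficient algorithm once $d\ge3$. Section 3.3 extends this to the choice of columns itself.

**Remark:** The problem list [1, Section 6.1] asks whether the ratio in (1) can be improved in polynomial time for tree tensor networks, or is optimal under complexity-theoretic assumptions. The closest earlier results known to us are the following.

- Hillar and Lim [10] prove that exact best rank-one approximation is NP-hard.
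- Song, Woodruff and Zhong [18] prove running-time lower bounds for $(1+\epsilon)$-approximation as $\epsilon\to0$.
- Fahrbach and Ghadiri [6] prove that the ratio $d$ is attained by three particular Tucker algorithms: HOSVD, ST-HOSVD and HOOI.
- Ratios close to one can be achieved by increasing the ranks, or by spending time exponential in them [12, 18].

Theorem 1 gives the exact ratio, applies to all polynomial-time algorithms, and covers every format. Its first part is conditional on SSEH; we do not know how to derive it from P $\neq$ NP alone.

### 1.4 Outline of the Paper

Section 2 passes from subsets to subspaces. Section 3 treats tree formats and discusses consequences. Section 4 treats formats with crossing cuts, and Section 5 concludes.

## 2 Passing from Subsets to Subspaces

We proceed in two steps: from sets to bounded functions, and from functions to matrices. Throughout, $\delta\nu$ is an integer that is at least $2$. For fixed $\delta$, the other instances of the expansion problem are trivial.

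### 2.1 From Sets to Functions

The following is a standard averaging argument.

**Lemma 1** *Suppose that $G$ is in the No case, and let $m$ be a positive integer. If $f,g:V\to[0,1]$ have means at most $m\delta$, then*
$$\langle f,W^2g\rangle\le8m^2\eta\delta .$$

*Proof:* Put $s=\delta\nu$. Both $f$ and $Wg$ lie in the polytope $\{h\in[0,1]^V:\sum_vh(v)\le ms\}$, whose vertices are indicators of sets. By bilinearity,
$$\langle f,W(Wg)\rangle\le\langle1_{S_1},W1_{S_2}\rangle$$
for some sets $S_1,S_2$ of size at most $ms$. Choose $U\supseteq S_1\cup S_2$ with $s\le|U|\le2ms$. The last quantity is at most $\langle1_U,W1_U\rangle$.

A uniformly random $s$-subset $S$ of $U$ contains any given one or two vertices of $U$ with probability at least $s(s-1)/|U|^2\ge1/(8m^2)$. Hence
$$\langle1_U,W1_U\rangle\le8m^2\,\mathbf E\langle1_S,W1_S\rangle\le8m^2\eta\delta.$$

◇

### 2.2 From Functions to Matrices

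A *star* is a vertex of $G$ together with an ordered triple of its $\kappa$ incident edges, with repetitions allowed. Number the stars $\ell=1,\dots,\nu\kappa^3$, and let $v_1(\ell),v_2(\ell),v_3(\ell)$ be the other endpoints of the three edges. Each vertex occurs as $v_i(\ell)$ for exactly $\kappa^3$ values of $\ell$.

```
LiftGraph Algorithm
Data   : a κ-regular graph G on V, an odd prime p > νκ³.
Result : a set T of ordered triples from Ω = V × (F_p)².
for each star ℓ, each a in (F_p)², and each nonzero x in F_p do
    t = (x, ℓx²);
    Add ( (v_1(ℓ), a+t), (v_2(ℓ), a+2t), (v_3(ℓ), a+3t) ) to T;
end
```
Algorithm 2: The LiftGraph Algorithm.

Put $n=|\Omega|=\nu p^2$ and $\Delta=\kappa^3(p-1)$. For matrices indexed by $\Omega$, let $\overline{\operatorname{tr}}\,Y=n^{-1}\operatorname{tr}Y$, and define
$$c(Y_1,Y_2,Y_3)=\frac1{n\Delta}\sum_{h,h'\in T}\ \prod_{i=1}^3(Y_i)_{h_ih_i'},\qquad f_Y(v)=\frac1{p^2}\sum_{a\in\mathbb F_p^2}Y_{(v,a),(v,a)}.$$
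If $0\preceq Y\preceq I$, then $f_Y$ takes values in $[0,1]$ and has mean $\overline{\operatorname{tr}}\,Y$.

**Theorem 2** *The set $T$ has the following properties.*

1. *Any two positions of a triple determine it. Each element of $\Omega$ occurs in each position in exactly $\Delta$ triples.*
2. *If two arguments of $c$ are the identity and the third is $Y$, then $c=\overline{\operatorname{tr}}\,Y$.*
3. *If one argument is the identity and the other two are complex Hermitian matrices with $0\preceq Y,Z\preceq I$, then*
$$\left|c-\langle f_Y,W^2f_Z\rangle\right|\le\theta:=\frac{2\kappa^3}{p-1}+\frac1{\sqrt p-1}. \tag{3}$$

*Proof:* The $\mathbb F_p^2$-components in positions $i\ne j$ differ by $(j-i)t$. Since $p$ is odd, they determine $t$, hence $x$ and $\ell$, and then $a$. An element $(v,b)$ occurs in position $i$ once for each of the $\kappa^3$ stars with $v_i(\ell)=v$ and each nonzero $x$. This proves the first property.

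Two identity arguments force $h=h'$, which gives the second property.

For the third, let $Y,Z,I$ occupy positions $i,j,k$. Only pairs with $h_k=h_k'$ contribute to $c$. We treat equal and unequal pairs separately.

*Pairs with $h\ne h'$.* Fix $h_i=(v,b)$ and $h_i'=(v',b')$. There are at most $\kappa^6$ choices for the stars $\ell,\ell'$. The condition $h_k=h_k'$ gives $b-b'=(i-k)(t-t')$, so that $t-t'=(u,w)$ is determined. Thus $x=x'+u$ and
$$(\ell-\ell')x'^2+2\ell ux'+\ell u^2-w=0.$$
This polynomial in $x'$ is nonconstant unless $\ell=\ell'$ and $u=0$, in which case $h=h'$. It therefore has at most two roots.

Consequently, each value of $(h_i,h_i')$ arises from at most $2\kappa^6$ of the pairs under consideration. The same holds for $(h_j,h_j')$. By the Cauchy–Schwarz inequality, these pairs contribute at most
$$\frac{2\kappa^6\|Y\|_F\|Z\|_F}{n\Delta}\le\frac{2\kappa^3}{p-1}$$
in absolute value.

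*Pairs with $h=h'$.* Fix $\ell$. Let $y,z:\mathbb F_p^2\to[0,1]$ be the diagonal of $Y$ over $v_i(\ell)$ and the diagonal of $Z$ over $v_j(\ell)$. Expansion in the additive characters $\chi$ of $\mathbb F_p^2$ gives
$$\mathbf E_{a,x}\,y(a+it)\,z(a+jt)=\sum_\chi\overline{\hat y(\chi)}\,\hat z(\chi)\,\mathbf E_x\,\chi\big((j-i)t\big).$$
The trivial character contributes $f_Y(v_i(\ell))f_Z(v_j(\ell))$.

For any other character, the sum of $\chi((j-i)t)$ over all $x\in\mathbb F_p$ is either zero or a quadratic Gauss sum of modulus $\sqrt p$. After $x=0$ is removed, the average has modulus at most $(\sqrt p+1)/(p-1)=1/(\sqrt p-1)$. By Parseval's identity and Cauchy–Schwarz, the nontrivial characters together contribute at most this amount.

Finally, the average of $f_Y(v_i(\ell))f_Z(v_j(\ell))$ over $\ell$ is $\langle Wf_Y,Wf_Z\rangle=\langle f_Y,W^2f_Z\rangle$. This proves (3).

◇

**Remark:** Arithmetic progressions are a classical source of triple systems in which two positions determine the third [16]. Parabolas are a classical source of sets with few repeated differences. For other comparisons between expansion of subsets and expansion of subspaces, see [11].

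## 3 Analysis and Discussion for Tree Formats

Section 3.1 constructs the hard tensors, Section 3.2 analyzes them, and Section 3.3 draws some consequences.

### 3.1 Construction of the Tensor

Let $F$ be a tree format with $m\ge2$, so that $d\ge3$. Extend $F$ to a maximal family $\Gamma$ of nonempty subsets of $[d-1]$ that are pairwise nested or disjoint. Then $\Gamma$ is a binary tree with root $\rho=[d-1]$ and with the singletons as leaves. It has $2d-3$ nodes. Each of its $d-2$ internal nodes $\alpha$ is the disjoint union of two children, which we order and call $\beta$ and $\gamma$.

A *labeling* assigns an element $\omega_\alpha\in\Omega$ to every node, in such a way that $(\omega_\alpha,\omega_\beta,\omega_\gamma)\in T$ at every internal node. By Theorem 2, there are $n\Delta^{d-2}$ labelings, and each is determined by its values at the leaves. Define
$$\mathcal A=\frac1{\sqrt{n\Delta^{d-2}}}\sum_{\text{labelings }\omega}e_{\omega_{\{1\}}}\otimes\cdots\otimes e_{\omega_{\{d-1\}}}\otimes e_{\omega_\rho}. \tag{4}$$
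Then $\|\mathcal A\|_F=1$, and $\mathcal A$ is a multiple of a $\{0,1\}$ tensor.

To describe its unfoldings, define $K:\mathbb C^\Omega\to\mathbb C^\Omega\otimes\mathbb C^\Omega$ by
$$Ke_x=\Delta^{-1/2}\sum_{(x,y,z)\in T}e_y\otimes e_z.$$
By the first property in Theorem 2, $K$ is an isometry. Expanding the trace gives
$$\overline{\operatorname{tr}}\big(YK^*(Z\otimes Z')K\big)=c(Y^T,Z,Z'). \tag{5}$$
In particular, the maps $Z\mapsto K^*(Z\otimes I)K$ and $Z\mapsto K^*(I\otimes Z)K$ preserve the trace.

Define isometries by $U_\alpha=I$ at the leaves and $U_\alpha=(U_\beta\otimes U_\gamma)K$ at the internal nodes. Then $A_{[\rho]}=U_\rho/\sqrt n$. Let $M$ be any operator on the modes in $\alpha\in\Gamma$. Applying trace preservation along the path from $\alpha$ to $\rho$ gives
$$\operatorname{tr}\big(MA_{[\alpha]}A_{[\alpha]}^*\big)=\overline{\operatorname{tr}}\big(U_\rho^*(M\otimes I)U_\rho\big)=\overline{\operatorname{tr}}\big(U_\alpha^*MU_\alpha\big).$$
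Therefore
$$A_{[\alpha]}A_{[\alpha]}^*=\tfrac1nU_\alpha U_\alpha^*. \tag{6}$$
Each of these unfoldings thus has $n$ equal nonzero singular values. If $r_\alpha=n-q_\alpha$, then $\tau_\alpha=q_\alpha/n$, whatever the graph $G$ may be.

The next theorem shows that the optimal error does depend on the expansion of $G$. It uses no complexity assumption.

**Theorem 3** *Let $\mathcal A$ be given by (4), and let $r_\alpha=n-q_\alpha$ with integers $0\le q_\alpha\le n$.*

- *If $G$ is in the Yes case and $q_\alpha\le\delta n$ for every $\alpha\in F$, then*
$$\mathrm{OPT}\le(1+4d\eta)\,\delta. \tag{7}$$
- *If $G$ is in the No case and $\sum_{\alpha\in F}q_\alpha\le m\delta n$, then*
$$\mathrm{OPT}\ge\sum_{\alpha\in F}\frac{q_\alpha}n-3d\,(8m^2\eta\delta+\theta). \tag{8}$$

### 3.2 Proofs of Theorem 3 and of the First Part of Theorem 1

*The Yes case.* Let $S$ have $\delta\nu$ vertices and expansion at most $\eta$. Put $S'=S\times\mathbb F_p^2$, so that $|S'|=\delta n$. Obtain $\mathcal X$ from (4) by deleting every labeling that takes a value in $S'$.

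Fix a node $\alpha$ and a value of $\omega_\alpha$. The conditions on the labels below $\alpha$ and the conditions on the other labels are then independent of each other. The surviving labelings with this value therefore contribute a matrix of rank at most one to $X_{[\alpha]}$. Hence $\operatorname{rank}X_{[\alpha]}\le(1-\delta)n$, and $\mathcal X$ is feasible.

The squared error of $\mathcal X$ is the probability that a uniformly random labeling meets $S'$. In such a labeling, the root label is uniform on $\Omega$, and the triple at each internal node is uniform on $T$. So the vertices of $G$ that label a node and its parent are the endpoints of a stationary two-step random walk. The probability that the first lies in $S$ and the second does not is at most $2\eta\delta$.

If a labeling meets $S'$, then either its root label lies in $S'$, or this event occurs at one of the other $2d-4$ nodes. A union bound gives (7).

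*The No case.* Let $\mathcal X$ be any feasible complex tensor. Set $q_\alpha=0$ for $\alpha\in\Gamma\setminus F$. For each $\alpha\in\Gamma$, let $P_\alpha$ be the orthogonal projector onto the column space of $X_{[\alpha]}$, and define the *loss matrix*
$$L_\alpha=I-U_\alpha^*P_\alpha U_\alpha .$$
This is an $n\times n$ matrix with $0\preceq L_\alpha\preceq I$. We use three facts about it.

First, the loss at the root is a lower bound on the error:
$$\|\mathcal A-\mathcal X\|_F^2\ge\|(I-P_\rho)A_{[\rho]}\|_F^2=\overline{\operatorname{tr}}\,L_\rho. \tag{9}$$

Second, $I-L_\alpha$ has rank at most $n-q_\alpha$. So there is an orthogonal projector $Q_\alpha$ of rank $q_\alpha$ with $Q_\alpha L_\alpha=Q_\alpha$.

Third, let $\alpha$ be an internal node. The columns of $X_{[\alpha]}$ lie in the range of $P_\beta\otimes P_\gamma$, so $P_\alpha\preceq P_\beta\otimes P_\gamma$. It follows that
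$$L_\alpha\succeq E_\alpha:=K^*\big(L_\beta\otimes I+I\otimes L_\gamma-L_\beta\otimes L_\gamma\big)K. \tag{10}$$

If $\overline{\operatorname{tr}}\,L_\rho>m\delta$, then (9) already gives the bound in (8) for $\mathcal X$. Assume otherwise. The matrix $E_\alpha$ dominates both $K^*(L_\beta\otimes I)K$ and $K^*(I\otimes L_\gamma)K$, so the trace of the loss does not decrease from a child to its parent. Thus every $L_\alpha$ has normalized trace at most $m\delta$. By assumption, so does every $Q_\alpha$.

At an internal node, the second and third facts and (5) give
$$\begin{aligned}
\overline{\operatorname{tr}}\,L_\alpha&=\frac{q_\alpha}n+\overline{\operatorname{tr}}\big((I-Q_\alpha)L_\alpha\big)\\
&\ge\frac{q_\alpha}n+\overline{\operatorname{tr}}\,E_\alpha-\overline{\operatorname{tr}}(Q_\alpha E_\alpha)\\
&\ge\frac{q_\alpha}n+\overline{\operatorname{tr}}\,L_\beta+\overline{\operatorname{tr}}\,L_\gamma-c(I,L_\beta,L_\gamma)-c(Q_\alpha^T,L_\beta,I)-c(Q_\alpha^T,I,L_\gamma).
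\end{aligned}$$
In the last step we dropped the term $\overline{\operatorname{tr}}(Q_\alpha K^*(L_\beta\otimes L_\gamma)K)$, which is nonnegative.

By Theorem 2 and Lemma 1, each of the three values of $c$ is at most $8m^2\eta\delta+\theta$. At a leaf, $\overline{\operatorname{tr}}\,L_\alpha\ge q_\alpha/n$. Induction over the $d-2$ internal nodes, followed by (9), proves (8).

◇

*Proof of the first part of Theorem 1.* Put $\eta=\epsilon/(27dm^2)$, and let $\delta$ be given by SSEH. Given $G$, choose an odd prime $p>\nu\kappa^3$ large enough that $\theta\le\eta\delta$. By Bertrand's postulate, $p$ may be taken to be polynomial in the size of $G$, and it can be found by trial division. Since $d$ is fixed, the $\{0,1\}$ multiple of (4) can be written down in polynomial time.

Take $r_\alpha=(1-\delta)n$ for every $\alpha\in F$. For the normalized tensor, every unfolding error equals $\tau=\delta$. In the Yes case, (7) gives $\mathrm{OPT}\le(1+\epsilon)\delta$. In the No case, (8) gives
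$$\mathrm{OPT}\ge m\delta-27dm^2\eta\delta=(m-\epsilon)\delta.$$
Rescaling the tensor multiplies $\mathrm{OPT}$ and $\tau$ by the same number, so (2) follows.

◇

### 3.3 Remarks on the Main Result

**Remark:** The lower bound also applies to selecting columns. In the Tucker format, (6) shows that the rows of each single-mode unfolding are orthogonal and nonzero. They are also nonnegative, so every nonzero column is a multiple of a coordinate vector, and every coordinate vector occurs.

In the Yes case, let $C_i$ consist of one column of the $i$-th unfolding for each coordinate outside $S'$. The approximation
$$\mathcal A\times_1C_1C_1^+\times_2\cdots\times_dC_dC_d^+,$$
which has the form used in [5], deletes only labelings that meet $S'$. Its error therefore satisfies (7). In the No case, every choice of columns obeys (8). Thus, under SSEH, the best joint choice of columns cannot be approximated within $d-\epsilon$. This is so even though any $(1-\delta)n$ independent columns are optimal for each mode on its own.

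**Remark:** Small relaxations do not help. We have $\tau=\delta\|\mathcal A\|_F^2$, where $\delta$ depends only on $d$, $m$ and $\epsilon$. The gap therefore survives an additive error $\epsilon'\|\mathcal A\|_F^2$ for a sufficiently small constant $\epsilon'$. By (8), it also survives multiplying the ranks by $1+\epsilon'$. Since (8) depends only on $\sum_\alpha q_\alpha$, the algorithm may even redistribute the ranks among the cuts while keeping their sum.

**Remark:** Gandhi and Kortsarz [7] use SSEH to show that choosing a given number of vertices so as to touch the fewest edges is hard to approximate within $2-\epsilon$. Our reduction rests on the same combinatorial principle: a non-expanding set lets several deletions share their cost. Theorem 2 and the recursion (10) show that arbitrary subspaces cannot share their cost when sets cannot.

## 4 Formats with Crossing Cuts

Section 4.1 proves the second part of Theorem 1. Section 4.2 shows that a constant ratio becomes achievable again if the ranks may grow polynomially.

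### 4.1 Proof of the Second Part of Theorem 1

Choose two crossing cuts in $F$, and one mode from each of the four intersections of their sides. Give all other modes size one, and give all other cuts ranks so large that they impose no constraint. It then suffices to treat four modes and the cuts $\{1,2\}|\{3,4\}$ and $\{1,3\}|\{2,4\}$.

View such a tensor as a block matrix with blocks $X^{uv}=(\mathcal X_{aubv})_{a,b}$. The rank along the first cut is the rank of the block matrix. The rank along the second cut is the dimension of the span of the blocks. We use very large blocks to fix this span, which confines one further block to a prescribed linear space of matrices.

*The source problem.* Positive one-in-three satisfiability is NP-complete [17]. It asks for $x\in\{0,1\}^s$ with $x_a+x_b+x_c=1$ for each of a given list of triples of distinct variables. Consider the affine forms $-x_j$ and $1-x_j$ for each variable, and $1-x_a-x_b-x_c$ for each triple. Write them as
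$$\lambda_i(x)=c_i-\sum_{j=1}^sb_{ij}x_j,\qquad i=1,\dots,N,$$
where $c_i,b_{ij}\in\{0,1\}$. At a solution, exactly $s$ of the forms are nonzero.

If there is no solution, then
$$\text{for every }x\in\mathbb C^s,\text{ at least }s+1\text{ of the forms satisfy }|\lambda_i(x)|\ge1/4. \tag{11}$$
Indeed, each variable supplies one such form. If there were no others, then each $x_j$ would be at distance less than $1/4$ from $0$ or $1$. After rounding, the form of each triple would be an integer of modulus less than $1$, and we would have a solution.

*The construction.* Let $0<\mu\le1$ and $\Lambda=100\mu^{-4}$. Define the $2N\times2N$ matrices
$$B_0=\bigoplus_{i=1}^N\begin{pmatrix}1&\mu\\ \mu c_i&0\end{pmatrix},\qquad B_j=\bigoplus_{i=1}^N\begin{pmatrix}0&0\\0&b_{ij}\end{pmatrix}\quad(1\le j\le s).$$
All their nonzero singular values are at least $\mu^2/2$.

Put $B(y)=\sum_{j=0}^sy_jB_j$. Each $y_j$ occurs as a separate entry of $B(y)$, so $\|B(y)\|_F\ge\|y\|_2$. If $y_0\ne0$, then the $i$-th $2\times2$ summand of $B(y)$ is nonzero and has determinant
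$$-\mu^2y_0^2\,\lambda_i(x),\qquad\text{where }x_j=\frac{y_j}{\mu^2y_0}. \tag{12}$$

Index the blocks by $u,v\in\{\bullet,0,\dots,s\}$. Let $A^{\bullet\bullet}=B_0$, let $A^{jj}=\Lambda B_j$ for $0\le j\le s$, and let all other blocks be zero. With $R=\sum_{j=0}^s\operatorname{rank}B_j$, prescribe the ranks
$$r_1=R+N+s,\qquad r_2=s+1.$$

*If there is a solution $x$.* Replace $A^{\bullet\bullet}$ by $B(1,\mu^2x)$. By (12), this matrix has rank $N+s$, and it lies in the span of the $B_j$. The resulting tensor is feasible, and so
$$\mathrm{OPT}\le N\mu^4. \tag{13}$$

*If there is no solution.* Suppose that some feasible $\mathcal X$ satisfies $\|\mathcal A-\mathcal X\|_F\le1/4$. Write $X^{jj}=\Lambda B_j+E_j$. For every $y$ we have $\|\sum_jy_jE_j\|_F\le\|y\|_2/4$, so the $s+1$ blocks $X^{jj}$ are linearly independent. By the second rank constraint, they span all the blocks. Hence $X^{\bullet\bullet}=\Lambda^{-1}\sum_jy_jX^{jj}$ for some $y$.

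With $e_0=(1,0,\dots,0)$, we obtain
$$\|X^{\bullet\bullet}-B(y)\|_F\le\frac{\|y\|_2}{4\Lambda},\qquad\|y-e_0\|_2\le\|B(y)-B_0\|_F\le\frac14+\frac{\|y\|_2}{4\Lambda}.$$
It follows that $\|y-e_0\|_2\le1/2$ and that $\|X^{\bullet\bullet}-B(y)\|_F\le\mu^2/200$.

In each $2\times2$ summand of $B(y)$, all entries have modulus at most $3/2$, and one has modulus at least $1/2$. Its larger singular value therefore lies in $[1/2,3]$. By (11) and (12), at least $s+1$ summands have a determinant of modulus at least $\mu^2/16$. Thus
$$\sigma_{N+s+1}(B(y))\ge\mu^2/48. \tag{14}$$

Now restrict the block rows and block columns $0,\dots,s$ to the left and right singular spaces that belong to the $R$ nonzero singular values of $\bigoplus_j\Lambda B_j$. The block matrix of $\mathcal X$ becomes
$$\begin{pmatrix}X^{\bullet\bullet}&M_1\\M_2&M\end{pmatrix},$$
which has rank at most $r_1$. Here $\|M_1\|_2,\|M_2\|_2\le1/4$. The matrix $M$ is $R\times R$, and its smallest singular value is at least $\Lambda\mu^2/2-1/4\ge49/\mu^2$.

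The Schur complement $X^{\bullet\bullet}-M_1M^{-1}M_2$ has rank at most $r_1-R=N+s$. Its distance from $B(y)$ in the spectral norm is at most
$$\frac{\mu^2}{200}+\frac{\mu^2}{784}<\frac{\mu^2}{48}.$$
This contradicts (14). Therefore
$$\mathrm{OPT}>1/16. \tag{15}$$

The gap between (13) and (15) is a factor $1/(16N\mu^4)$, while the largest mode size $n=2N$ does not depend on $\mu$. Take $\mu$ to be a negative power of two with polynomially many bits. Then the gap exceeds $2^{n^C}$, and the reduction runs in polynomial time.

◇

**Remark:** Rank minimization over an affine space of matrices [2] and weighted low-rank approximation [8] are known to be hard. The proof shows that a single crossing rank constraint can impose linear conditions of that kind. For a gap that is polynomial in $n$, integer entries of polynomial magnitude suffice, after rescaling.

### 4.2 Allowing Polynomially Larger Ranks

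For completeness, we record a consequence of known rank inequalities. It shows that the hardness just proved depends on keeping the ranks small.

**Proposition 1** *For each $d$ there is a constant $C_d$ with the following property. For any format with all $r_\alpha\le r$, TreeSVD can be used to compute a tensor with squared error at most $(2d-3)\,\mathrm{OPT}$ and with rank at most $r^{C_d}$ along every cut of the format.*

*Proof:* In this proof, a cut may be named by either side. For crossing sets $\alpha$ and $\beta$, every tensor satisfies
$$\operatorname{rank}X_{[\alpha\cap\beta]}\le\operatorname{rank}X_{[\alpha]}\cdot\operatorname{rank}X_{[\beta]};$$
see [3]. In the block notation of Section 4.1, the left side is the dimension of the sum of the column spaces of the blocks. A basis of the blocks has $\operatorname{rank}X_{[\beta]}$ members, each of rank at most $\operatorname{rank}X_{[\alpha]}$.

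Close $F$ under complements and under intersections of crossing sets, and call the result $F'$. This takes at most $2^d$ steps. So every feasible tensor has rank at most $r'=r^{2^{2^d}}$ along every cut in $F'$.

Let $F''$ consist of the members of $F'$ that cross no member of $F'$. They form a tree format, which has at most $2d-3$ cuts. A set $\alpha\in F'$ that crosses some $\beta\in F'$ is the disjoint union of the smaller members $\alpha\cap\beta$ and $\alpha\setminus\beta$. By induction, each member of $F'$ is a disjoint union of at most $d$ members of $F''$.

Run TreeSVD on $F''$ with all ranks equal to $r'$. Each unfolding error is at most $\mathrm{OPT}$, so (1) gives the error bound. Unfolding rank is submultiplicative over disjoint unions, so the output has rank at most $(r')^d$ along every cut of $F$.

◇

## 5 Conclusion

The matrix SVD solves its approximation problem exactly because a matrix has only one cut. Under SSEH, each further non-crossing cut adds exactly one to the best ratio achievable in polynomial time. Truncating the unfoldings one at a time is thus optimal in the worst case. A single crossing pair of cuts rules out every constant ratio unless P = NP.

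Two questions remain. The first is whether the lower bound for tree formats can be proved without SSEH. This may be easier than proving SSEH itself, since tensors offer more freedom than graphs. The second is whether a format with crossing cuts admits a constant ratio when the ranks are increased only by a constant factor.
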